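# AN EXPONENTIAL LOWER BOUND FOR A SECOND ORDER AUGMENTED LAGRANGIAN METHOD ON WELL-CONDITIONED QUADRATIC PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Secchin, and Silva proved that feasible limit points of the second order augmented Lagrangian method ALGENCAN-SECOND are M-stationary under MPCC-LICQ. We show that, when the sign constraints are kept in the box, this guarantee cannot be upgraded to an iteration bound polynomial in the dimension and $\log(1/\varepsilon)$. Fix $p<2$ and any initial multiplier and penalty parameter. For every small $\varepsilon$ we construct a starting point and a problem with $O(\log(1/\varepsilon))$ complementarity pairs, whose objective is a strongly convex quadratic with condition number at most 63. Solving the first subproblem to tolerance $\varepsilon$ takes $\Omega(\varepsilon^{-p})$ face changes, for every monotone choice of the steps inside the faces. This matches the $O(\Delta/\varepsilon^2)$ upper bound, where $\Delta$ is the initial optimality gap of the subproblem. With a positive initial multiplier, exact minimization on faces, and a small tolerance, the method can visit all $2^m$ branches of a problem with $m$ pairs and condition number arbitrarily close to one. In contrast, we give a gradient method that converges linearly to a strongly stationary point whenever the Hessian is within $1/(40(\log_2m+10))$ of the identity.

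**Key words.** mathematical programs with complementarity constraints, second order methods, worst-case complexity

**AMS subject classifications.** 90C30, 90C33, 90C60, 65K05

## 1. Introduction

This paper concerns the mathematical program with complementarity constraints

$$\text{(MPCC)}\qquad \min\ \varphi(z)\quad\text{s.t.}\quad x\ge0,\quad y\ge0,\quad Q(z):=x^ty\le0,$$

where $z=(x,y)$ and $\varphi$ is smooth and strongly convex. Such constraints arise in bilevel and equilibrium models [14]. The form above is particularly favorable. MPCC-LICQ holds at every feasible point, with orthonormal gradients, and deciding which variable of each pair vanishes leaves a strongly convex problem.

Under MPCC-LICQ, feasible limits of first order augmented Lagrangian methods are C-stationary [9]. Andreani, Secchin, and Silva [2] obtained M-stationarity for the second order method ALGENCAN-SECOND of [1]. Their motivating example is

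$$\min\ \tfrac12[(x-1)^2+(y-1)^2]\quad\text{s.t.}\quad x\ge0,\ y\ge0,\ xy\le0, \tag{1}$$

where negative curvature leads the method away from the origin. Their theorem is asymptotic. One might hope that, for well-conditioned problems resembling (1), the work is polynomial in the dimension and the number of accurate digits.

We prove that it is not. The sign constraints are placed in the box, as ALGENCAN does with bounds, and the starting point is part of the instance.

- Theorem 4.2 gives an exponential lower bound for the first subproblem, solved to a small tolerance, with condition number at most 63. It covers every initial multiplier, including the zero multiplier used in [2], and every monotone solver inside the faces. For an initial multiplier of at least 6, it extends to arbitrary schedules of gradient tolerances (Corollary 4.3).
- Theorem 4.4 brings the condition number arbitrarily close to one, assuming a positive multiplier and exact minimization on faces.
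- Theorem 5.1 shows that problems with Hessian sufficiently near the identity can be solved to strong stationarity with polynomially many gradient evaluations. On this class, a different method can therefore be exponentially faster.

The first bound comes from the mechanism that produces M-stationarity. The method may abandon a face only after passing a curvature test. On our examples this test forces exact complementarity, after which only pairs close to their corner can change sides.

The closest earlier examples are Nesterov's Chebyshev–Rosenbrock functions, studied by Gürbüzbalaban and Overton [8] and Jarre [10]. We borrow their idea of a valley folded by an iterated map. Those objectives are not strongly convex. That concave folds can cancel a parabola is familiar from Yarotsky's approximation of the square [15]. Exponential examples for pivoting go back to Klee and Minty [11], and [3] gives one, independent of the pivot rule, for maximizing a convex quadratic over a polytope.

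Cartis, Gould, and Toint [6] obtained exponents approaching 2 for steepest descent and Newton's method, using interpolated nonconvex objectives. Upper bounds for first order ALGENCAN appear in [5]. Finding first and second order stationary points of indefinite box-constrained quadratic programs is CLS-hard [7] and PLS-hard [12], respectively. Our bounds need no complexity-theoretic assumption.

Section 2 describes the method. Section 3 constructs the objective functions, and section 4 proves the lower bounds. Section 5 presents the gradient method, and section 6 concludes.

**Notation.** Norms are Euclidean. The operations $\min$ and $(\cdot)_+$ act componentwise.

## 2. Basic concepts

### 2.1. The second order method

Let $\Omega=[0,U]^n$. The upper bounds only provide the compactness required in [1, 2] and will never be active. Since $Q\ge0$ on $\Omega$, the augmented Lagrangian is, up to a constant,

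$$L=\varphi+\mu Q+\tfrac\rho2Q^2 .$$

Whatever its activity threshold, the approximate Hessian of [2] equals

$$\nabla^2L=\nabla^2\varphi+\lambda\nabla^2Q+\rho\nabla Q\nabla Q^t,\qquad \lambda=\mu+\rho Q. \tag{2}$$

A variable is *free* if it lies strictly between its bounds. The *closed face* of a point $v$ is obtained by fixing the nonfree variables of $v$. Put $G_P(v)=P_\Omega(v-\nabla L(v))-v$, and let $G_I(v)$ consist of its free components. Let $\chi(v)$ be the smallest eigenvalue of (2) restricted to the free variables, with $\chi(v)=\infty$ if there are none.

Subproblems are solved by GENCAN-SECOND [2, Algorithm 3]. Its parameters satisfy $0<\eta<1$ and $0<\varepsilon^{\rm curv}<\varepsilon^{\rm hess}$, and we assume $\varepsilon^{\rm hess}\le1$ throughout. At an iterate $v$ it proceeds as follows.

*Step 1.* Stop if $\|G_P(v)\|\le\varepsilon^{\rm grad}$ and $\chi(v)\ge-\varepsilon^{\rm hess}$.

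*Step 2.* If $\|G_I(v)\|\le\eta\|G_P(v)\|$ and $\chi(v)\ge-\varepsilon^{\rm curv}$, take a spectral projected gradient (SPG) step. Otherwise take an inner step.

We also call an SPG step a *face change*. We assume only the following about the steps, in line with the monotone line searches of [1, 4].

**(A1)** An inner step stays in the closed face and does not increase $L$.

**(A2)** An SPG step goes to $v+\tau d$, where $d=P_\Omega(v-b\nabla L(v))-v$ and $0<b_{\min}\le b\le b_{\max}$. The length $\tau$ is found by backtracking from 1, with factors in $[\beta_1,\beta_2]\subset(0,1)$, until $L(v+\tau d)\le L(v)+\beta\tau\nabla L(v)^td$. Here $\beta\in(0,1)$ is fixed.

**Lemma 2.1.** *Suppose that $\|\nabla^2L\|\le\Lambda$ on the segments $[v,v+d]$ in* (A2). *Then every SPG step decreases $L$ by at least $\vartheta\|G_P(v)\|^2$, where $\vartheta>0$ depends only on $\Lambda$ and the parameters in* (A2). *If the initial value of $L$ exceeds $\min_\Omega L$ by $\Delta$, there are at most $\Delta/(\vartheta(\varepsilon^{\rm grad})^2)$ SPG steps.*

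*Proof.* The standard projection inequalities give $\nabla L(v)^td\le-\|d\|^2/b$ and $\|d\|\ge\min\{1,b\}\|G_P(v)\|$. Every trial length $\tau\le2(1-\beta)/(\Lambda b)$ is accepted. Hence the accepted length is at least $\min\{1,2\beta_1(1-\beta)/(\Lambda b_{\max})\}$, which proves the decrease. At an SPG step the curvature condition in Step 1 holds, so $\|G_P(v)\|>\varepsilon^{\rm grad}$. ∎

### 2.2. Branches and stationarity

Suppose there are $m$ pairs, and let $\sigma\in\{-1,1\}^m$. If $\sigma_i=1$, call $x_i$ *basic* and $y_i$ *idle*. If $\sigma_i=-1$, exchange these names. The *branch* $\sigma$ consists of the nonnegative points whose idle variables vanish.

Consider a feasible point at which the partial derivative of $\varphi$ in each positive variable is zero. For each pair with $x_i=y_i=0$, consider its two partial derivatives. The point is

- *C-stationary* if their product is always nonnegative;
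- *M-stationary* if, for each such pair, both are positive or one is zero;
- *S-stationary* (strongly stationary) if both are always nonnegative.

## 3. A family of convex quadratics

Fix $\alpha>1$ and positive numbers $c_1,\dots,c_m$. Write $u_i=x_i+y_i$, $s_i=x_i-y_i$, and $s_0=0$. Define

$$R_i=\alpha u_i-s_{i-1}-\alpha^{1-i}c_i,\qquad f(z)=\frac12\sum_{i=1}^mR_i^2-\alpha^{m+2}s_m-(\alpha^2-1)Q(z). \tag{3}$$

Since $4Q=\|u\|^2-\|s\|^2$, the quadratic form of $\nabla^2f$ is

$$\sum_{i=2}^m\Big[\tfrac{\alpha^2+1}2(u_i^2+s_{i-1}^2)-2\alpha u_is_{i-1}\Big]+\tfrac{\alpha^2+1}2u_1^2+\tfrac{\alpha^2-1}2s_m^2 .$$

Also $\|u\|^2+\|s\|^2=2\|z\|^2$, so

$$(\alpha-1)^2I\preceq\nabla^2f\preceq(\alpha+1)^2I. \tag{4}$$

To a branch $\sigma$ we attach the quantities

$$\pi_i=\sigma_i\cdots\sigma_m,\qquad t_i=\sum_{j\le i}\pi_jc_j,\qquad \Gamma_i=\sum_{j\le i}\alpha^{2j},\qquad \bar u_i=\alpha^{-i}\pi_i(t_i+\Gamma_i).$$

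We call $t=t_m$ its *position*. The *first* branch has all $\pi_i=-1$, and the *last* has all $\pi_i=1$. For a point of branch $\sigma$, put $e_i=R_i-\pi_i\alpha^{i+1}$, with the conventions $\pi_{m+1}=1$, $R_{m+1}=\alpha^{m+2}$, and $e_{m+1}=0$. Finally, let

$$P_i=\alpha e_i-\sigma_ie_{i+1},\qquad M_i=\alpha e_i+\sigma_ie_{i+1},\qquad N_i=M_i+2\pi_i\alpha^{i+2}.$$

**Lemma 3.1.** *On branch $\sigma$,*

$$\pi_i\alpha^iu_i=t_i+\sum_{j\le i}\pi_j\alpha^{j-1}R_j, \tag{5}$$

$$f(z)=\tfrac12\|e\|^2-\alpha^2t-\tfrac12\alpha^2\Gamma_m. \tag{6}$$

*Moreover, $e=B(u-\bar u)$ and $P=B^te$ for a matrix $B$ with singular values in $[\alpha-1,\alpha+1]$. For any constant $\lambda$, the partial derivatives of $f+\lambda Q$ in the basic and idle variables of pair $i$ are, respectively,*

$$P_i\qquad\text{and}\qquad N_i+(\lambda+1-\alpha^2)u_i. \tag{7}$$

*Proof.* On the branch, $s_i=\sigma_iu_i$. Multiplying the definition of $R_j$ by $\pi_j\alpha^{j-1}$ and summing gives (5). Taking $i=m$ yields $\alpha^{m+2}s_m=\alpha^2t+\sum_j\pi_j\alpha^{j+1}R_j$, and completing squares gives (6).

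Let $(Bu)_i=\alpha u_i-\sigma_{i-1}u_{i-1}$, with $u_0=0$. Then $\|B-\alpha I\|\le1$, and (5) shows that $e=0$ exactly when $u=\bar u$. The two derivatives of $f+(\alpha^2-1)Q$ are $\alpha R_i\mp\sigma_iR_{i+1}$, which equal $P_i$ and $N_i$. ∎

For the rest of this section we take

$$c_i=2^{i-1},\qquad 4/3\le\alpha<\sqrt2. \tag{8}$$

Then $\pi_it_i=|t_i|\ge1$, and the positions are the odd integers from $1-2^m$ to $2^m-1$. We also have

$$\|u-\bar u\|,\ \|P\|,\ \|M\|\le3\|e\|,\qquad \Gamma_i\le3\alpha^{2i}. \tag{9}$$

**Lemma 3.2.** *Assume* (8). *Let $z$ belong to branch $\sigma$, and let $\lambda\ge5$.*

(a) *If $\sigma$ is not the last branch, then $\|e\|>1/6$.*

(b) $\|e\|\le6(\lambda+4)\,\|\min\{z,\nabla(f+\lambda Q)(z)\}\|$.

(c) *If the idle derivative in* (7) *is negative, then $|t_i|\le4\alpha^i(\|e\|+\alpha^i)$.*

*Proof.* (a) Let $k$ be the first index with $\pi_k=-1$. Then $t_k=-1$, so $\bar u_k\le-(\alpha^k-\alpha^{-k})\le-7/12$. Since $u_k\ge0$, (9) gives $\|e\|\ge7/36$.

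(b) Put $\ell=\lambda+1-\alpha^2\in[4,\lambda]$. Let $w_i=\Gamma_i/(2\alpha^{2i+2})\le1$, with $w_0=0$. As $\alpha^2w_i-w_{i-1}=1/2$,

$$\sum_iw_iP_iM_i=\sum_iw_i(\alpha^2e_i^2-e_{i+1}^2)=\tfrac12\|e\|^2 .$$

Subtracting this from $P^t(u-\bar u)=\|e\|^2$ gives

$$\tfrac12\|e\|^2=\sum_iP_id_i,\qquad d_i=u_i-\bar u_i-w_iM_i=u_i-\alpha^{-i}|t_i|-w_iN_i .$$

By (9), $\|d\|\le6\|e\|$.

Let $\zeta$ be the norm on the right of (b). The corresponding vector has components $\min\{u_i,P_i\}$ and $\min\{0,N_i+\ell u_i\}$. The indices with $P_i\le u_i$ therefore contribute at most $6\zeta\|e\|$ to $\sum_iP_id_i$. For every other index, $P_i>0$, the first component is $u_i$, and

$$d_i\le(1+\lambda)u_i+|\min\{0,N_i+\ell u_i\}|.$$

These indices contribute at most $3(\lambda+2)\zeta\|e\|$. Adding the two bounds proves (b).

(c) We have $4u_i\le\ell u_i<-N_i\le3\|e\|+4\alpha^i$. Hence

$$|t_i|=\alpha^i\bar u_i-\pi_i\Gamma_i\le\alpha^i(u_i+3\|e\|)+3\alpha^{2i}\le4\alpha^i(\|e\|+\alpha^i).\qquad∎$$

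The function $f$ has no spurious stationary points that could explain slow convergence.

**Proposition 3.3.** *Under* (8), *problem* (MPCC) *with $\varphi=f$ has exactly one C-stationary point.*

*Proof.* The global minimizer is C-stationary. Conversely, take any C-stationary point and a branch containing it. Set $\xi_i=\pi_iR_i/\alpha^{i+1}$. Then

$$P_i=\pi_i\alpha^{i+2}(\xi_i-\xi_{i+1}),\qquad N_i=\pi_i\alpha^{i+2}(\xi_i+\xi_{i+1}).$$

C-stationarity gives $P_iN_i\ge0$ for all $i$, so $|\xi_1|\ge\dots\ge|\xi_{m+1}|=1$.

Let $\omega=\operatorname{sign}\xi_1$. Suppose inductively that $u_j>0$ and $\pi_j=\omega$ for $j<i$. Then $P_j=0$ for these $j$, so $\xi_1=\dots=\xi_i$. By (5), $\omega\pi_i\alpha^iu_i\ge-1+\Gamma_i>0$. Thus $u_i>0$ and $\pi_i=\omega$.

It follows that all $\xi_i$ and $\pi_i$ equal 1. The point is $u=\bar u$ on the last branch. ∎

## 4. Lower bounds for ALGENCAN-SECOND

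### 4.1. Arbitrary inner steps

A single face change may switch several pairs and skip many branches. The next lemma shows that long jumps cannot cover most of the distance from the first branch to the last.

**Lemma 4.1.** *Assume* (8). *Let $\sigma^1,\dots,\sigma^{n+1}$ be branches, beginning with the first and ending with the last, with positions $t^j$. Suppose that $\theta>0$ and numbers $E_j\ge0$ satisfy $E_1\le E_*$,*

$$E_{j+1}\le(1-\theta)E_j+\alpha^2(t^{j+1}-t^j), \tag{10}$$

$$|t^j_i|\le4\alpha^i\big(\sqrt{2E_j}+\alpha^i\big)\quad\text{whenever }\sigma_i^{j+1}\ne\sigma_i^j. \tag{11}$$

*Then $n\ge c\,2^m$, where $c>0$ depends only on $\alpha$, $\theta$, and $E_*$.*

*Proof.* Summing (10) gives $\sum_{j\le n}E_j\le S2^m$ with $S=(E_*+4)/\theta$.

The closed intervals $I_j$ with endpoints $t^j$ and $t^{j+1}$ cover an interval of length at least $2^m$. Discard the steps that leave the branch unchanged. For each remaining step, let $k=k_j$ be the largest index that switches.

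The signs $\pi_i$ with $i>k$ are unchanged, whereas $t_k$ changes sign. Therefore $I_j$ contains $\sum_{i>k}\pi_i2^{i-1}$, which is a multiple of $2^k$ in $(-2^m,2^m)$.

To bound the length of $I_j$, note that $v_i=\pi_{i+1}t_i$ satisfies $v_i=\sigma_i(c_i+v_{i-1})$, $v_0=0$, and $v_m=t$. For two branches this gives

$$|v_i'-v_i|\le|v_{i-1}'-v_{i-1}|+|\sigma_i'-\sigma_i|\,|t_i|.$$

Using (11), the bound $\sum_{i\le k}\alpha^i\le4\alpha^k$, and the arithmetic-geometric mean inequality, we obtain

$$|I_j|\le32\alpha^k\big(\sqrt{2E_j}+\alpha^k\big)\le\max\Big\{\frac{E_j}{4S},\,H\alpha^{2k}\Big\},\qquad H=8192S+64.$$

The intervals with $|I_j|\le E_j/(4S)$ have total length at most $2^m/4$. Every other interval lies within distance $H\alpha^{2k_j}$ of a multiple of $2^{k_j}$. The union of those with $k_j>k_0$ thus has measure at most

$$\sum_{k>k_0}2^{m+1-k}\cdot2H\alpha^{2k}=4H2^m\sum_{k>k_0}(\alpha^2/2)^k .$$

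Because $\alpha^2<2$, we can choose $k_0$ independently of $m$ so that this is at most $2^m/4$. The remaining intervals cover measure at least $2^{m-1}$, and each has length at most $H\alpha^{2k_0}$. ∎

**Theorem 4.2.** *Fix $p\in[7/4,2)$, $\mu\ge0$, $\rho>0$, and the parameters in* (A2). *There are constants $c,C,\varepsilon_0>0$ with the following property. For each $0<\varepsilon\le\varepsilon_0$ there are an integer $m$, an instance of* (MPCC) *with $m$ or $m+1$ pairs, a box, and a starting point such that:*

(a) *$\varphi$ is quadratic, with Hessian eigenvalues in $[1/9,7]$.*

(b) *Both $\varepsilon^{-p}$ and $\Delta/\varepsilon^2$ lie in $[c2^m,C2^m]$, where $\Delta$ is the initial value of $L$ minus $\min_\Omega L$.*

(c) *Every terminating run of* GENCAN-SECOND *satisfying* (A1) *and* (A2), *with $\varepsilon^{\rm grad}\le\varepsilon$, makes at least $c2^m$ face changes.*

(d) *If $\varepsilon^{\rm grad}=\varepsilon$, every such run makes at most $C2^m$ face changes.*

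*Proof.* All constants below are independent of $m$ and $\varepsilon$.

*The instance.* Use (8) with $\alpha=2^{1-1/p}$. Put $\bar\lambda=\max\{\mu,6\}$ and $\delta=36(\bar\lambda+5)\varepsilon$. Let $m$ be the largest integer with $\delta(2/\alpha)^m\le\delta_0$, where the constant $\delta_0>0$ is chosen below. Then $2^m=\Theta(\varepsilon^{-p})$.

Let $z^{\rm s}$ be the point of the first branch with $u=\bar u_+$, and let $e^{\rm s}$ be its vector $e$. On that branch, $\bar u_i=\alpha^{-i}(2^i-1-\Gamma_i)$. This does not depend on $m$ and is negative for only finitely many $i$. Hence $\|e^{\rm s}\|=O(1)$. Also, $\|z^{\rm s}\|$ and $\|\nabla f(0)\|$ are $O((2/\alpha)^m)$.

If $\mu<6$, append a rescaled copy of (1) with variables $z_0=(x_0,y_0)$. Its purpose is to raise the multiplier $\lambda$ shared by all pairs. Set $T=\sqrt{(\bar\lambda-\mu)/\rho}$ and

$$\varphi(z_0,z)=\delta^2f(z/\delta)+\tfrac72\big\|z_0-\tfrac{13}7(T,T)\big\|^2.$$

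The constraint function is now $Q=x_0y_0+x^ty$. Take $U=2T+1$ and start at $(T,T,\delta z^{\rm s})$. If $\mu\ge6$, then $T=0$, and we omit $z_0$ and all terms involving it. Part (a) follows from (4).

*Localization.* Up to a constant,

$$L=\delta^2f(z/\delta)+\bar\lambda x^ty+A_0(z_0)+\tfrac\rho2(Q-T^2)^2, \tag{12}$$

where $A_0$ is the quadratic with Hessian $\left(\begin{smallmatrix}7&6\\6&7\end{smallmatrix}\right)$ and minimum value zero at $(T,T)$. Every point of the initial level set in $\Omega$ therefore satisfies

$$\delta^2f(z/\delta)+A_0(z_0)\le\delta^2f(z^{\rm s}). \tag{13}$$

By (4), such points lie within $O(\delta_0)$ of $v^*=(T,T,0)$. Moreover, $\|\nabla L(v^*)\|=O(\delta_0)$.

Choose a ball centered at $v^*$, of constant radius less than 1, on which

$$|\lambda-\bar\lambda|\le\tfrac12,\qquad \rho\|z\|^2\le1,\qquad x_0,y_0>0.$$

By (2), $\|\nabla^2L\|$ is bounded there by a constant. Choose $\delta_0$ so small that the ball contains $v-b\nabla L(v)$ whenever $v$ satisfies (13) and $0\le b\le\max\{1,b_{\max}\}$. Since $v^*\in\Omega$, it also contains the projections of these points onto $\Omega$. Consequently the upper bounds are inactive, Lemma 2.1 applies, and at every iterate

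$$G_P=-\big(\nabla_{z_0}L,\ \min\{z,\nabla_zL\}\big). \tag{14}$$

*The curvature test forces complementarity.* Suppose that $x_i,y_i>0$ for some $i\ge1$ at a point of the level set. Let $d$ have entries $(1,-1)$ on this pair and zero elsewhere. By (2) and (3),

$$d^t\nabla^2L\,d\le4+2(\alpha^2-1)-2\lambda+\rho(x_i-y_i)^2\le6-11+1=-4.$$

Hence $\chi\le-2$. The method can neither stop nor take an SPG step at such a point.

Let $v^1,\dots,v^n$ be the iterates from which SPG steps are taken, and let $v^{n+1}$ be the final iterate. We have shown that their components $z^j$ satisfy $x^ty=0$.

By (A1), $z^1$ lies in the first branch, which we take as $\sigma^1$. Obtain $\sigma^{j+1}$ from $\sigma^j$ by switching exactly the pairs whose idle variable is positive at $z^{j+1}$. Then $z^{j+1}$ lies in branch $\sigma^{j+1}$. By (A1) and (A2), each such idle variable had a negative partial derivative of $L$ at $v^j$. Write $e^j$ for the vector $e$ of $z^j/\delta$ on branch $\sigma^j$.

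*Counting the steps.* Define

$$A(z_0)=A_0(z_0)+\tfrac\rho2(x_0y_0-T^2)^2,\qquad E_j=\tfrac12\|e^j\|^2+\delta^{-2}A(z_0^j).$$

By (6) and (12),

$$L(v^j)=\delta^2(E_j-\alpha^2t^j)+\text{const}. \tag{15}$$

In particular, $E_1\le\frac12\|e^{\rm s}\|^2=O(1)$. Lemma 3.2(c) gives (11).

On the ball we have $\nabla^2A\succeq\frac12I$, and $A$ has minimum value zero. Thus $A\le\|\nabla A\|^2$ there. Since $\nabla_{z_0}L(v^j)=\nabla A(z_0^j)$, equation (14) and Lemma 3.2(b) give

$$\|G_P(v^j)\|^2\ge A(z_0^j)+\frac{\delta^2\|e^j\|^2}{36(\bar\lambda+5)^2}\ge\frac{\delta^2E_j}{18(\bar\lambda+5)^2}. \tag{16}$$

Together with (15) and Lemma 2.1, this proves (10) with a constant $\theta>0$.

At termination, (16) gives $\|e^{n+1}\|\le6(\bar\lambda+5)\varepsilon/\delta=1/6$. By Lemma 3.2(a), $\sigma^{n+1}$ is the last branch. Lemma 4.1 now proves (c).

Finally, a global minimizer of $L$ on $\Omega$ lies in the level set and has $\chi\ge0$. It therefore satisfies $x^ty=0$. By (6) and (12), it has $z_0=(T,T)$ and $e=0$ on the last branch, where $\bar u>0$. Thus

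$$\Delta=\delta^2\big(\tfrac12\|e^{\rm s}\|^2+2\alpha^2(2^m-1)\big).$$

This completes (b), and (d) follows from Lemma 2.1. ∎

**Corollary 4.3.** *Let* ALGENCAN-SECOND *start with $\mu\ge6$, use the update $\mu\leftarrow\min\{\mu+\rho Q,\mu_{\max}\}$, and start each subproblem at the preceding outer iterate. Then the lower bound of Theorem 4.2 holds for the total number of face changes before an outer iterate has $\|G_P\|\le\varepsilon$, whatever the gradient tolerances of the subproblems. The constants also depend on the penalty growth factor $\gamma$.*

*Proof.* Choose the constants for both $\rho$ and $\gamma\rho$. There is no pair $z_0$, so the curvature test makes the first outer iterate feasible. The multiplier is then unchanged.

Step 2 of [2, Algorithm 2] multiplies the penalty parameter by $\gamma$ after the first outer iteration, and keeps it afterwards as long as the outer iterates are feasible. Moreover, $L\ge\varphi$ on $\Omega$, with equality at feasible points. By induction, all iterates satisfy (13), all outer iterates are feasible, and the values of $L$ are monotone across subproblems. The preceding proof applies to the concatenated run. ∎

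*Remark 1.* Assumption (A1) allows Newton steps, negative curvature steps, extrapolation, and even global minimization over the closed face. No improvement of these components removes the lower bound. The constant $c$ given by our proof is very small, so the theorem concerns the order of growth.

### 4.2. Condition numbers close to one

An inner step is *exact* if it returns a global minimizer of $L$ over the closed face.

**Theorem 4.4.** *Let $m\ge2$, $\alpha\ge3$, $\mu>0$, and $\rho>0$. Put $\nu=\alpha^{-m}/2$ and $\omega=\mu/(11\alpha^{2m+2})$. There is an instance of* (MPCC) *with $m$ pairs, exactly one M-stationary point, and a strongly convex quadratic objective with condition number at most $(\alpha+1)^2/(\alpha-1)^2$, with the following property. For a suitable box and starting point, every run of* GENCAN-SECOND *with exact inner steps, SPG steps as in* (A2), *and $\varepsilon^{\rm grad}<\min\{\nu,\omega\}$ visits all branches and makes exactly $2^m-1$ face changes.*

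*Proof.* Take $\varphi=\omega f$, with

$$c_i=\sum_{j<i}c_j+\Gamma_i-\nu.$$

Let $z(\sigma)$ minimize $f$ on branch $\sigma$.

*The branch minimizers.* Suppose that $\sigma$ is not last, and let $k$ be the first index with $\pi_k=-1$. Direct substitution gives

- $\alpha^k\bar u_k=-\nu$;
- $\alpha^i\bar u_i\ge2\Gamma_i-\nu\ge1$ if $\pi_i=1$;
- $\alpha^i\bar u_i\ge2c_k-\nu\ge1$ if $\pi_i=-1$ and $i>k$.

Comparing $z(\sigma)$ with $\bar u_+$ in (6), we find that $z(\sigma)$ has $\|e\|\le(\alpha+1)\alpha^{-k}\nu\le2\nu$. Thus $\|u-\bar u\|\le\nu$ and $\|M\|\le2$.

For $i\ne k$ it follows that $u_i\ge\nu$, and hence $P_i=0$. Since $\bar u_k<0$, we have $e\ne0$ and so $P\ne0$. The optimality conditions on the branch, together with the bound on $M$, give

$$u_k=0,\qquad P_k>0,\qquad N_k\le2-2\alpha^{k+2}. \tag{17}$$

On the last branch, the minimizer has $u=\bar u$, with every $u_i\ge\nu$.

Every M-stationary point minimizes $f$ on some branch. Indeed, in each vanishing pair we can choose as basic a variable with nonnegative partial derivative. By (17), only the minimizer on the last branch is M-stationary.

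*The run.* Start at the minimizer on the first branch. Choose $U$ to exceed by at least 1 all coordinates in the initial level set of $f$. At feasible points, $\nabla L=\omega\nabla(f+\lambda Q)$ with $\lambda=11\alpha^{2m+2}$. By (7), the idle derivative of pair $i$ is positive whenever

$$u_i\ge\nu\qquad\text{and}\qquad |N_i|\le5\alpha^{m+2}. \tag{18}$$

Suppose that the run is at $z(\sigma)$, with $\sigma$ not last. Here $|N_i|\le3\alpha^{m+2}$ for all $i$. We have $G_I=0$ and $\chi>0$, and (17) gives $\|G_P\|\ge\min\{1,\omega\}$. The method therefore takes an SPG step.

By (17) and (18), this step changes only the idle variable of pair $k$, to some value $a>0$. The new point $z'$ lies in the relative interior of the branch $\sigma'$ obtained by switching $k$. The switch reverses $\pi_1,\dots,\pi_k$. It thus adds one to the binary number with digits $(1+\pi_i)/2$.

Descent gives $aN_k+\alpha^2a^2/2<0$, so $a\le5\alpha^m$. For $i\ne k$, the number $N_i$ changes by at most $\alpha a\le2\alpha^{m+2}$, and (18) remains true. The new idle derivative of pair $k$ is also positive, since it was $P_k>0$ at $a=0$ and increases with $a$. Hence $G_P(z')=G_I(z')$.

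If $a\le1$, the new basic derivative of $f$ in pair $k$ is at most $N_k+\alpha^2+1<-1$. If $a>1$, the basic derivative in a neighboring pair has absolute value $\alpha a>1$. In either case $\|G_P(z')\|\ge\min\{\nu,\omega\}$.

Both tests therefore fail at $z'$, and an exact inner step leads to $z(\sigma')$. After $2^m-1$ repetitions the run reaches the minimizer on the last branch, where it stops. ∎

## 5. A gradient method for nearly spherical objectives

We now show that the behavior in Theorem 4.4 is avoidable. The idea is to switch a pair before it reaches its corner, using a threshold that decreases from phase to phase.

Let $a(z)=(z-\nabla\varphi(z))_+$. A *state* consists of a branch $\sigma$ and a vector $g\in\mathbb R^{2m}_+$. Its *point* $z$ is obtained by setting the idle components of $g$ to zero. Write $g_i\in\mathbb R^2$ for pair $i$ of $g$, with basic component $g_i^{\rm b}$ and idle component $g_i^{\rm d}$. The state is *$r$-settled* if

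$$g_i^{\rm b}\ge\min\{g_i^{\rm d}/2,\ r\}\quad\text{for all }i. \tag{19}$$

**Algorithm 1.** Start with $g=0$, any branch, and $r_0=4\|\nabla\varphi(0)\|$. If $r_0=0$, return the origin. For $l=1,2,\dots$, perform the following phase.

*Step 1.* Set $r=r_l=r_{l-1}/(4\sqrt m)$. Call the current state $(\sigma^0,g^0)$.

*Step 2.* For $j=0,\dots,144m-1$, set $g^{j+1}=a(z^j)$. Obtain $\sigma^{j+1}$ by switching the pairs for which $(\sigma^j,g^{j+1})$ violates (19).

*Step 3.* Keep a state $(\sigma^j,g^j)$ that minimizes $\|g^{j+1}-g^j\|$.

**Theorem 5.1.** *Let $m\ge2$, and let $\varphi$ be $C^2$ with*

$$\|\nabla^2\varphi(z)-I\|\le q:=\frac1{40(\log_2m+10)}\quad\text{for all }z.$$

*Then the points kept by Algorithm 1 are feasible and converge to an S-stationary point of* (MPCC). *After $l$ phases, which use $144ml$ gradient evaluations, the distance to the limit is at most $64\|\nabla\varphi(0)\|(4\sqrt m)^{-l}$.*

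*Proof.* We claim that the state kept after phase $l$ is $r_l$-settled and satisfies $\|a(z)-g\|\le r_l/4$. This holds for $l=0$.

Consider a phase with threshold $r$. By induction, its initial state is $4\sqrt m\,r$-settled, and $\|g^1-g^0\|\le\sqrt m\,r$. Every state in the phase is $r$-settled.

For a finite sequence $v$, let $V(v)$ be the maximum of $(\sum_k\|v^{j_k}-v^{j_{k-1}}\|^2)^{1/2}$ over increasing sequences of indices. Using the times $0,\dots,n$, put

$$X_n^2=\sum_iV(g_i)^2,\qquad Y_n^2=\sum_iV(z_i)^2.$$

*First estimate.* We use the dyadic argument of Rademacher and Menshov, in the square variation form found in [13]. Pad the sequences by repeating their last terms, so that they have $2^J$ increments, where $J=\lceil\log_2(144m)\rceil$.

Every time interval is a disjoint union of dyadic intervals, at most two of each length. Minkowski's inequality gives

$$V(v)\le\sqrt2\sum_{k=0}^J\Big(\sum_{I\text{ dyadic},\,|I|=2^k}\|\Delta_Iv\|^2\Big)^{1/2},$$

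where $\Delta_Iv$ is the increment over $I$. Apply this to each pair of the sequence $a(z^j)$, and use Minkowski's inequality over the pairs. The map $a$ is $q$-Lipschitz, and $\sum_I\|\Delta_Iz\|^2\le Y_n^2$ for each length. Hence

$$X_{n+1}\le\|g^1-g^0\|+\sqrt2(J+1)qY_n\le\sqrt m\,r+Y_n/28. \tag{20}$$

*Second estimate.* Suppose that $X_n\le3\sqrt m\,r$. Fix a pair $i$, and put $V=V(g_i)$.

At its first switch, the old basic component is below $r$. That component was therefore initially below $r+V\le4\sqrt m\,r$. By (19) for the initial state, the initial idle component was at most twice the basic one. Thus $\|g_i^0\|\le3(r+V)$, and $\|g_i^j\|\le3r+4V$ at the first switch.

At two consecutive switches $j'<j$, the vectors $g_i^{j'}$ and $g_i^j$ lie in the two different cones where one coordinate exceeds twice the other. The sine of their angle is at least $3/5$. Therefore $\|g_i^j\|\le2\|g_i^j-g_i^{j'}\|$. Altogether,

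$$W:=\Big(\sum_{\text{switches }j}\|g_i^j\|^2\Big)^{1/2}\le3r+6V.$$

If a time interval $(k,k']$ contains no switch, then $\|z_i^{k'}-z_i^k\|\le\|g_i^{k'}-g_i^k\|$. If it contains a switch $j$, then

$$\|z_i^{k'}-z_i^k\|\le2\|g_i^j\|+\|g_i^{k'}-g_i^j\|+\|g_i^j-g_i^k\|.$$

Consequently $V(z_i)\le2W+\sqrt2V\le6r+14V$, and

$$Y_n\le6\sqrt m\,r+14X_n\le48\sqrt m\,r. \tag{21}$$

*Convergence.* Starting from $X_0=0$, estimates (20) and (21) show inductively that $X_n\le3\sqrt m\,r$ throughout the phase. Thus $\sum_j\|g^{j+1}-g^j\|^2\le9mr^2$. The smallest of the $144m$ increments is at most $r/4$, which proves the claim.

Between the states kept after phases $l$ and $l+1$, the vector $g$ moves by at most $3r_l/4$ and $z$ by at most $12r_l$. They therefore converge to limits $g^*$ and $z^*$ with $g^*=a(z^*)$. Since $m\ge2$, after phase $l$ we have

$$\|g-g^*\|<r_l,\qquad \|z-z^*\|\le16r_l.$$

Pass to a subsequence with a fixed branch. If a basic component of $g^*$ is positive, it equals the corresponding component of $z^*$, and that partial derivative of $\varphi$ is zero.

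If a basic component of $g^*$ is zero, then $g_i^{\rm b}<r_l$ along the subsequence. By (19), $g_i^{\rm d}\le2g_i^{\rm b}\to0$. Thus $z_i^*=0$ and $a(z^*)_i=0$, so both partial derivatives are nonnegative. This is S-stationarity. ∎

*Remark 2.* Take $\alpha=\lceil80(\log_2m+10)\rceil$ in Theorem 4.4. By (4), Theorem 5.1 applies to $f/(\alpha^2+1)$, and $\|\nabla f(0)\|=\alpha^{O(m)}$. For any fixed $K$, Algorithm 1 comes within $\alpha^{-Km}$ of the solution with $O(m^2)$ gradient evaluations. The runs in Theorem 4.4 need $2^m-1$ face changes.

## 6. Conclusions

Strong convexity, a bounded condition number, and MPCC-LICQ do not give ALGENCAN-SECOND an iteration bound polynomial in the dimension and $\log(1/\varepsilon)$. Quadratic problems of logarithmic dimension already attain the order $\Delta/\varepsilon^2$ of the general bound on face changes. With exact inner steps and a positive multiplier, exponential behavior persists on a class that another method solves efficiently.

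Our lower bounds use prescribed starting points, monotone steps, and sign constraints kept in the box. They do not cover penalized sign constraints, and they do not show that first order ALGENCAN is faster. We also do not know whether the bound on $q$ in Theorem 5.1 can be replaced by an absolute constant.
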